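# Tight bounds for dynamic pricing without booking limits across periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas and de Boer (2002) showed that a static pricing and allocation policy in a network earns at least a fraction $1-\rho/2$ of the deterministic revenue bound when demand has coefficient of variation at most $\rho$. We determine how much of this guarantee is retained by their strongest dynamic heuristic. For demand that is independent across periods and continuous in price, its worst-case fraction over all networks and horizons is exactly $1/(1+\rho^{2/3})$ for $\rho\le1$ and $1/(1+\rho^2)$ for $\rho\ge1$. For multiplicative demand the fraction is $1-(2\rho/3)^{2/3}+O(\rho)$. We also find it exactly for Erlang noise of every order and for log-concave noise. The last two results are attained in the limit with one product, two periods and linear demand, where the heuristic is the optimal pure pricing policy and a static policy with booking limits loses almost nothing.

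## 1 Introduction

Consider a company that sells several products from shared resources and revises its prices once per period. It can keep capacity for valuable late customers by charging more now, or by limiting current sales. We ask how well the first instrument can replace the second.

The question arises from Bertsimas and de Boer (2002). Their Dynamic Programming based Method (DPM) divides the resources among the products and prices each product by a one-dimensional dynamic program. They recommend it especially when willingness to pay changes over time. Their revenue guarantee, however, is proved for a static policy that reserves capacity for each period. DPM reserves nothing for the later customers of the same product.

One might expect optimal repricing to make up for this. We show that it does not: at every coefficient of variation $0<\rho<1$, the worst case of DPM lies strictly below the static guarantee.

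### 1.1 Literature review

*Pricing and rationing*

Gallego and van Ryzin (1997) showed that pricing alone is asymptotically optimal in networks with Poisson demand. Chan et al. (2006) study pricing when the seller may withhold stock, and Kocabıyıkoğlu et al. (2014) study the coordination of fares and booking limits. Ma et al. (2021) allow fractional demand in $[0,1]$ per period. For non-stationary demand and inventory $b\ge1$, their price calendars earn $1/2$, and also $1-O(\sqrt{\log b/b})$, of a linear programming bound. These guarantees use a bound on the size of demand rather than on its variance.

*Prophet inequalities*

The closest analysis is that of Chawla et al. (2024), who extend Samuel-Cahn (1984). They sell $b$ units to unit-demand buyers at one price, chosen to equate the expected fraction sold with the probability of not selling out. Our Erlang constant is defined by the same balance. Our two-period instances follow the familiar example in which plentiful cheap demand precedes scarce valuable demand.

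In that setting the loss of order $\sqrt{\log b/b}$ comes from using one price, and adaptive policies reduce it to $O(1/\sqrt b)$ (Alaei, 2014). In ours the loss persists under every adaptive pricing policy. We borrow from Alaei the idea of serving each period the same fraction of its planned sales.

*Moment bounds*

We use the mean-variance bound of Scarf (1958). The exponent $2/3$ also occurs in monopoly pricing when only two moments of a buyer's valuation are known (Azar and Micali, 2013; Giannakopoulos et al., 2019). Distributions that leave the seller indifferent over a range of decisions are a standard tool there (Carrasco et al., 2018), and we use one too. Our seller knows all distributions.

### 1.2 Contributions and outline

We determine the worst-case ratio of DPM to the deterministic bound for three demand classes. The result is exact for general demand with bounded coefficient of variation, asymptotically exact for multiplicative demand, and exact for log-concave noise of each order. To our knowledge these are the first tight guarantees for DPM. They also give sharp bounds on what booking limits add to optimal periodic pricing of one product. The main technical step is a moment inequality, Lemma 4, which implies that longer horizons are no worse than two periods when $\rho\le1$.

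Section 2 gives the model and two reductions. Section 3 introduces the two-period instances, and Section 4 states the bounds. Section 5 draws the consequences for inventory control, and Section 6 concludes.

## 2 The Model

### 2.1 Assumptions

Product $i$ has demand $D_i^t(p)\ge0$ at price $p$ in period $t=1,\dots,T$, with finite mean $\mu_i^t(p)$. Throughout we assume:

1. Demands in different periods are independent. Demands within a period may be dependent.
2. The distribution of $D_i^t(p)$ is weakly continuous in $p$. The mean is continuous and non-increasing, and $p\mu_i^t(p)\to0$ as $p\to\infty$. The price $p=\infty$ is allowed and yields no demand or revenue.
3. Unmet demand is lost and leftover capacity is worthless.

Demand has *coefficient of variation (CV) at most $\rho$* if $\mathrm{Var}\,D_i^t(p)\le\rho^2\mu_i^t(p)^2$ for all $i,t,p$. It is *multiplicative* if $D_i^t(p)=\mu_i^t(p)Z_i^t$ with $EZ_i^t=1$. Expected demand is *linear* if each $\mu_i^t$ has the form $(a-bp)^+$.

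### 2.2 Model formulation

Let $\mathbf c$ be the capacity vector and $\mathbf A\ge0$ the consumption matrix, with no zero column. The deterministic model is

$$J_{UB}=\max\Big\{\sum_{i,t}p_i^t\mu_i^t(p_i^t):\ \mathbf A\sum_t\boldsymbol\mu^t(\mathbf p^t)\le\mathbf c\Big\}.\tag{1}$$

We assume $J_{UB}>0$. A static policy fixes prices and limits $x_i^t$ with $\mathbf A\sum_t\mathbf x^t\le\mathbf c$ in advance, and sells $\min\{D_i^t,x_i^t\}$. A dynamic policy chooses prices and feasible limits at the start of each period. Their optimal expected revenues are $J^*_{static}\le J^*_{dynamic}$. For CV at most $\rho$, Theorem 3 of Bertsimas and de Boer (2002) implies

$$J^*_{static}\ge(1-\rho/2)J_{UB}.\tag{2}$$

For $\rho\ge1$ they improve the factor to $1/(1+\rho^2)$.

DPM uses the value functions $J_i^{T+1}=0$ and

$$J_i^t(x)=\max_pE\Big[p\min\{D_i^t(p),x\}+J_i^{t+1}\big((x-D_i^t(p))^+\big)\Big].\tag{3}$$

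In period $t$, with remaining capacity $\mathbf c^t$, it solves

$$\Pi^t(\mathbf c^t)=\max\Big\{\sum_iJ_i^t(x_i):\ \mathbf A\mathbf x\le\mathbf c^t,\ \mathbf x\ge0\Big\}.\tag{4}$$

It then charges the maximizing prices in (3) and sells at most $x_i$ units of product $i$. The maxima exist by Assumption 2. We take them to be computed exactly, with any tie-breaking rule. Let $J_{DPM}$ be the expected revenue of this rolling-horizon policy.

Call an instance *regular* if each function $r_i^t(d)=\max\{pd:\mu_i^t(p)=d\}$, with $r_i^t(0)=0$, is concave. Linear expected demand is regular. For regular instances $J^*_{dynamic}\le J_{UB}$, by a standard argument. Conditional expected sales of $\sigma\le\mu_i^t(p)$ earn $p\sigma\le r_i^t(\sigma)$. The unconditional expected sales satisfy the capacity constraints, so Jensen's inequality gives the bound. Our guarantees relative to $J_{UB}$ do not need regularity.

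### 2.3 Structural results

**Lemma 1:** $J_{DPM}\ge\Pi^1(\mathbf c)$. For one product with stock $c$, $J_{DPM}=J^1(c)$.

**Proof:** The unsold parts of the allocations chosen in period $t$ are feasible for (4) in period $t+1$. Backward induction gives the inequality.

For one product, suppose that DPM earns $J^{t+1}(\cdot)$ from period $t+1$ on. In period $t$, with stock $c$, it chooses $x\le c$ with $J^t(x)=J^t(c)$ and a price $p$ that is optimal for $x$. At this price both terms of (3) are non-decreasing in the stock, so each has the same expectation at $x$ and at $c$. If $0<p<\infty$, it follows that $\min\{D^t(p),x\}=\min\{D^t(p),c\}$ almost surely, and DPM earns at most $J^t(c)$. Otherwise it earns nothing now and at most $J^{t+1}(c)\le J^t(c)$ later. ■

All our guarantees use the following reduction. Take an optimal solution of (1), and allocate to each product its total expected demand. This is feasible for (4). Fix a product with a positive allocation, drop its index, and choose units so that the allocation is one. Its planned prices $\hat p_t$ and demands $d_t=\mu^t(\hat p_t)$ satisfy $\sum_td_t=1$. Periods with $d_t=0$ are closed and ignored. By Lemma 1, $J_{DPM}\ge\gamma J_{UB}$ follows if every such product satisfies

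$$J^1(1)\ge\gamma\sum_t\hat p_td_t.\tag{5}$$

**Lemma 2:** Let $0<\gamma<1$. Suppose that for every $t$, and all fixed prices in the earlier periods, the total earlier demand $W$ satisfies

$$E\min\{W,1\}\le\gamma(1-d_t)\ \Longrightarrow\ E\min\{D^t(\hat p_t),(1-W)^+\}\ge\gamma d_t.\tag{6}$$

Then (5) holds.

**Proof:** We successively choose fixed prices $p_t\ge\hat p_t$ that give expected sales of exactly $\gamma d_t$. If this has been done before period $t$, then $E\min\{W,1\}=\gamma\sum_{j<t}d_j\le\gamma(1-d_t)$. By (6), expected sales at $\hat p_t$ are at least $\gamma d_t$. They are continuous in the price and tend to zero, so a suitable $p_t$ exists. These prices are a feasible policy for (3) and earn at least $\gamma\sum_t\hat p_td_t$. ■

## 3 The two-period problem

Let $(W_w)_{w\ge0}$ be non-negative random variables with $EW_w=w$ and distributions continuous in $w$. Fix $K>0$ and a variable $Z\ge0$ of mean one. For $0<\varepsilon<1$, the instance $I_\varepsilon$ has one product, one unit of stock, and

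$$\mu^1(p)=\frac{(1-p)^+}{\varepsilon},\qquad\mu^2(p)=\varepsilon\Big(2-\frac{\varepsilon p}{K}\Big)^+.$$

The demands are $W_{\mu^1(p)}$ and $\mu^2(p)Z$. The first market can absorb the stock at a price near one. The second is worth $K$ and needs very little stock. Define

$$G(w)=E\min\{W_w,1\}+K\,P(W_w<1).$$

**Lemma 3:** In $I_\varepsilon$ we have $J_{DPM}\le\sup_wG(w)$, and $J_{UB}\to1+K$ as $\varepsilon\to0$. If $P(W_w\ge1)\to1$ as $w\to\infty$, then also $J^*_{static}\to1+K$.

**Proof:** First-period sales occur at prices below one. The function $p\mu^2(p)$ has maximum $K$, at $p=K/\varepsilon$. Thus $J^2(x)\le K$ and $J^2(0)=0$, and Lemma 1 gives the first claim. The same facts bound $J_{UB}$ and $J^*_{static}$ by $1+K$.

Expected demands $1-\varepsilon$ and $\varepsilon$ are feasible for (1), with value tending to $1+K$. For the static policy, allocate $1-\sqrt\varepsilon$ at price $1-\sqrt\varepsilon$ and then $\sqrt\varepsilon$ at price $K/\varepsilon$. This earns at least

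$$(1-\sqrt\varepsilon)^2P(W_{1/\sqrt\varepsilon}\ge1)+K\,E\min\{Z,1/\sqrt\varepsilon\},$$

which tends to $1+K$. ■

We say that a demand class has a *static gap $\beta$* if it contains instances $I_\varepsilon$ with

$$\limsup_{\varepsilon\to0}J_{DPM}/J_{UB}\le\beta\qquad\text{and}\qquad\lim_{\varepsilon\to0}J^*_{static}/J_{UB}=1.$$

In that case the shortfall of DPM is not due to slack in $J_{UB}$, since a static policy recovers it.

## 4 Tight theoretical bounds

We begin with general demand, the setting of (2). Here the shape of the distribution may depend on the price. Let

$$\gamma(\rho)=\frac1{1+\max\{\rho^{2/3},\rho^2\}}.$$

**Theorem 1:** Let $\rho>0$ and consider the instances with CV at most $\rho$.

(a) Every instance satisfies $J_{DPM}\ge\gamma(\rho)J_{UB}$.

(b) No larger constant is valid, even with one resource and linear expected demand.

(c) If $\rho^2\le1/8$, the class has a static gap $\gamma(\rho)$, with demand stochastically decreasing in price. If $\rho\ge1$, it contains regular instances with $J_{DPM}/J^*_{dynamic}$ arbitrarily close to $\gamma(\rho)$.

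**Proof:** See appendix. ■

For $\rho\ge1$ this equals the static guarantee. For $\rho<1$ it is strictly smaller than $1-\rho/2$, because $\rho^{1/3}(1+\rho^{2/3})<2$. Multiplicative demand improves the leading constant, but the exponent remains $2/3$.

**Theorem 2:** Over multiplicative instances with CV at most $\rho$,

$$\inf\frac{J_{DPM}}{J_{UB}}=1-\Big(\frac{2\rho}3\Big)^{2/3}+O(\rho)\qquad(\rho\to0).$$

The class has a static gap of the same form, with identically distributed noise that has a density.

**Proof:** See appendix. ■

We next consider the noise that Bertsimas and de Boer use in their experiments. For $k\ge1$, a positive random variable is *log-concave of order $k$* if it has a density $z^{k-1}g(z)$ with $g$ log-concave (Bobkov and Madiman, 2011). Order one is ordinary log-concavity.

Let $\Gamma_k$ be Gamma distributed with shape $k$ and mean one. It is log-concave of order $k$, has $\rho^2=1/k$, and is Erlang for integer $k$. Define $y_k>0$ and $\gamma_k$ by

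$$\gamma_k=P(\Gamma_k<y_k)=E\min\{\Gamma_k/y_k,1\}.\tag{7}$$

The solution is unique, since the probability increases from 0 to 1 in $y_k$ while the expectation decreases from 1 to 0.

**Theorem 3:** If demand is multiplicative and every $Z_i^t$ is log-concave of order $k$, then $J_{DPM}\ge\gamma_kJ_{UB}$. The class has a static gap $\gamma_k$, with both noise terms distributed as $\Gamma_k$. Moreover $\gamma_1=1-1/e$, and $1-\gamma_k\sim\sqrt{\ln k/k}$ as $k\to\infty$.

**Proof:** See appendix. ■

Table 1 compares the guarantees. In its second row, the static policy uses the prices and expected demands of (1), and so earns exactly $E\min\{\Gamma_k,1\}\,J_{UB}$.

Table 1: Guaranteed fractions of $J_{UB}$ (rounded)

| $\rho^2=1/k$ | 1/10 | 1/5 | 1/3 | 1/2 | 1 |
|---|---|---|---|---|---|
| DPM, Erlang (tight) | 0.776 | 0.735 | 0.703 | 0.677 | 0.632 |
| Static, Erlang | 0.875 | 0.825 | 0.776 | 0.729 | 0.632 |
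| DPM, general (tight) | 0.683 | 0.631 | 0.591 | 0.558 | 0.500 |
| Static, general | 0.842 | 0.776 | 0.711 | 0.646 | 0.500 |

## 5 The role of booking limits

For one product, $J^1(c)$ is the value of the best adaptive policy that controls only prices. Our examples therefore apply to every such policy.

**Corollary 1:** Over regular one-product instances of any horizon, the supremum of $J^*_{dynamic}/J^1(c)$ is:

- $1+\rho^{2/3}$ for CV at most $\rho$, when $\rho^2\le1/8$;
- $1+(2\rho/3)^{2/3}+O(\rho)$ for multiplicative demand with CV at most $\rho$, as $\rho\to0$;
- $1/\gamma_k$ for multiplicative noise that is log-concave of order $k$, and in particular $e/(e-1)$ for log-concave noise.

**Proof:** The upper bounds follow from Lemma 1, Theorems 1–3 and $J^*_{dynamic}\le J_{UB}$. The static gaps give the lower bounds. ■

The Demand Disaggregation Method (DDM) of Bertsimas and de Boer can do much worse than DPM. In each period it solves the static problem for the remaining horizon and charges the resulting current price. It then makes the product's allocations for all remaining periods available immediately.

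**Theorem 4:** Fix $k\ge1$. Over one-product, two-period instances with linear expected demand and multiplicative noise $\Gamma_k$, the infimum of $J_{DDM}/J^*_{static}$ is zero.

**Proof:** Use $I_\varepsilon$ with $W_w=w\Gamma_k$ and $Z$ distributed as $\Gamma_k$. The static optimum tends to $1+K$ and its second period contributes at most $K$. Its first-period revenue therefore tends to one, which forces its first-period mean demand $w$ to infinity. Since $\Gamma_k$ is unbounded, the static optimum allocates the whole stock. DDM thus offers the whole stock in the first period and earns at most $1+KP(w\Gamma_k<1)\to1$. Now let $K\to\infty$. ■

DPM can be repaired without enlarging its state space. Replace (3) by

$$\tilde J_i^t(x)=\max_{p,\ 0\le b\le x}E\Big[p\min\{D_i^t(p),b\}+\tilde J_i^{t+1}\big(x-\min\{D_i^t(p),b\}\big)\Big]$$

and enforce the limit $b$. Every static policy is now a feasible plan. The induction in Lemma 1 shows that the modified method earns at least $J^*_{static}$ on every instance, so it satisfies (2).

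## 6 Conclusions

Without limits that protect later periods, optimal repricing has a worst-case relative loss of order $\rho^{2/3}$, or $\rho\sqrt{\log(1/\rho)}$ for Erlang noise, as $\rho\to0$. With such limits even a static policy loses at most $\rho/2$. Our two-period examples let the ratio of late to early fares grow without bound, so they do not contradict the favorable experiments of Bertsimas and de Boer.

Two questions remain open. For general demand with $1/8<\rho^2<1$, we have the exact ratio to $J_{UB}$ but not to $J^*_{dynamic}$. For arbitrary multiplicative noise, we have the leading term of the loss but not its value at a fixed $\rho<1$.

## APPENDIX

We use Scarf's bound in the following form. If $EV\le-a$ and $\mathrm{Var}\,V\le\sigma^2$, then for every $b>0$,

$$EV^+\le\frac{\sigma^2+(b-a)^2}{4b}.\tag{8}$$

To see this, apply $v^+\le(v+b)^2/(4b)$ to $V-EV-a\ge V$.

**Lemma 4:** Let $\gamma=\gamma(\rho)$. Let $Y\in[0,1]$ and $D\ge0$ be independent, each with CV at most $\rho$. If $ED=d\in(0,1]$ and $EY\le\gamma(1-d)$, then

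$$E\min\{D,1-Y\}\ge\gamma d.$$

**Proof:** Put $X=1-Y$, $m=1-d$ and $g=1-\gamma m$, so that $EX\ge g\ge d$. When $\rho\le1$, also put $s=\rho^{2/3}$. Then

$$1-\gamma=\gamma s,\qquad g=d+\gamma sm,\qquad\mathrm{Var}\,X\le s^3\gamma^2m^2,\qquad\mathrm{Var}\,D\le s^3d^2.$$

*Case 1: $\rho\le1$ and $d\ge s/(4+s)$.* We need $E(D-X)^+\le\gamma sd$. Apply (8) to $D-X$ with

$$a=\gamma sm,\qquad b=\gamma s(m+2d),\qquad\sigma^2=s^3(\gamma^2m^2+d^2).$$

The resulting bound is at most $\gamma sd$ if $\sigma^2\le4\gamma^2s^2d$, that is, if

$$s\big((1-d)^2+(1+s)^2d^2\big)\le4d.$$

The left side is convex in $d$. At both $d=s/(4+s)$ and $d=1$, the inequality reduces to $s(1+s)^2\le4$, which holds.

*Case 2: $\rho\le1$ and $d<s/(4+s)$.* Put

$$\theta=d/g,\qquad\kappa=1+s(1-\theta)^2,\qquad h=\kappa g.$$

Since $d<sm/4$, we have $\theta/(1-\theta)=d/(\gamma sm)\le1/2$, so $\theta\le1/3$. Also $\mathrm{Var}\,X\le(\kappa-1)g^2$.

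The function $\phi(x)=1-((1-x/h)^+)^2$ is non-decreasing on $\mathbb R$ and is at least $1-(1-x/h)^2$. Replacing $X$ by $X-EX+g\le X$ gives

$$E\phi(X)\ge1-\frac{(h-g)^2+(\kappa-1)g^2}{h^2}=\frac1\kappa.$$

For $x\ge0$ we have $0\le\phi(x)\le\min\{1,2x/h\}$. Hence $\min\{D,X\}\ge\min\{D,h/2\}\phi(X)$. Use independence, and apply (8) to $D-h/2$ with $a=b=h/2-d>0$, to obtain

$$E\min\{D,X\}\ge\frac d\kappa\Big(1-\frac{s^3\theta}{2(\kappa-2\theta)}\Big).$$

Since $\gamma\kappa=1-s\theta(2-\theta)/(1+s)$, this is at least $\gamma d$ provided that

$$s^2(1+s)\le2(2-\theta)(\kappa-2\theta).$$

For $\theta\le1/3$ the right side is at least $\frac{10}3\big(\frac13+\frac{4s}9\big)\ge1+s$, as required.

*Case 3: $\rho\ge1$.* Here $\gamma\le1/2$ and $ED^2\le d^2/\gamma$. Since $0\le X\le1$, we have $\min\{D,X\}\ge X\min\{D,1\}$. For $h\ge2$ we also have $\min\{D,1\}\ge2D/h-D^2/h^2$. Thus

$$E\min\{D,X\}\ge g\Big(\frac{2d}h-\frac{d^2}{\gamma h^2}\Big).$$

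If $d\ge2\gamma$, take $h=d/\gamma$ to get $g\gamma\ge\gamma d$. Otherwise take $h=2$. It remains to check that

$$(1-\gamma+\gamma d)\Big(1-\frac d{4\gamma}\Big)\ge\gamma\qquad(0\le d\le2\gamma).$$

The left side is concave in $d$. It equals $1-\gamma\ge\gamma$ at $d=0$, and $g/2\ge d/2=\gamma$ at $d=2\gamma$. ■

**Proof of Theorem 1:** *The guarantee.* The total earlier demand $W$ in Lemma 2 has CV at most $\rho$, by the triangle inequality for standard deviations. The same is true of $Y=\min\{W,1\}$. This is trivial if $EY=0$. Otherwise $\mathrm{Var}\,Y\le EY(1-EY)$ gives

$$\mathrm{Cov}(Y,W)=\mathrm{Var}\,Y+(1-EY)E(W-1)^+\ge\frac{EW}{EY}\mathrm{Var}\,Y,$$

and Cauchy–Schwarz shows that the CV of $Y$ is at most that of $W$. Lemma 4 now gives (6), which proves (a).

*Examples for $\rho\le1$.* Put $s=\rho^{2/3}$ and $\gamma=1/(1+s)$. We use Lemma 3 with $K=1/2$ and $Z=1$. Let

$$L(w)=w-\frac{\rho^2w^2}{1-w},\qquad w_1=\frac1{1+\rho^2}.$$

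The function $L$ is concave on $[0,1)$ and vanishes at $0$ and $w_1$. For $0\le w\le w_1$, let $W_w$ take the values $L(w)$ and $1$, with mean $w$. Its variance is $(1-w)(w-L(w))=\rho^2w^2$.

We have $G(0)=1/2\le3\gamma/2$. For $0<w\le w_1$, write $u=(1-w)/w\ge s^3$. Then

$$G(w)=\frac1{1+u}+\frac{u^2}{2(u^2+s^3)},$$

and direct factorization gives

$$\frac{3\gamma}2-G(w)=\frac{(u-s)^2\,\big[(2-s)u+s(1-2s)\big]}{2(1+s)(1+u)(u^2+s^3)}.$$

The bracket increases in $u$ and equals $s(1-s)(1-s+s^2)\ge0$ at $u=s^3$. Thus $G\le3\gamma/2$ on $[0,w_1]$.

For $w>w_1$ put $W_w=(w/w_1)W_{w_1}$. Because $W_{w_1}\in\{0,1\}$, this changes neither the CV nor $G$. Since $J_{UB}\to3/2$, Lemma 3 proves (b) for $\rho\le1$.

*The static gap for $\rho^2\le1/8$.* Now $3\gamma/2\ge1$. Let $w_0<w_1$ maximize $L$, and keep the preceding family for $w\le w_0$. For $w_0\le w<1$, let $W_w$ take the values $L(w_0)$ and $1$, with mean $w$. For $w\ge1$ let $W_w=w$.

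The CV is at most $\rho$ because $L(w_0)\ge L(w)$. The function $G$ is affine on $[w_0,1]$ and equals one for $w\ge1$, so again $G\le3\gamma/2$. The family is stochastically increasing in $w$: on $[0,1]$, both its lower value and the probability of its upper value are non-decreasing. Lemma 3 gives the static gap.

*Examples for $\rho\ge1$.* Let $\gamma=1/(1+\rho^2)$. Products $0,\dots,n$ share one resource of capacity one, each consuming one unit per unit sold. Product $i$ has demand only in period $i+1$.

Product 0 has deterministic demand $(\gamma+3\varepsilon-p)^+/\varepsilon$. Each other product has demand $Z_i(1-p)^+/\varepsilon$, where $Z_i=1/\gamma$ with probability $\gamma$ and $Z_i=0$ otherwise. The CV of $Z_i$ is $\rho$.

On $[0,1]$, the function $J_0^1(x)=x(\gamma+3\varepsilon-\varepsilon x)$ has slope greater than $\gamma$, whereas $J_i^1(x)\le\gamma x$ for $i\ge1$. DPM therefore sells the whole stock as product 0 and earns $\gamma+2\varepsilon$.

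On the other hand $J_{UB}\ge1-\varepsilon$. Offering the whole stock as products $1,\dots,n$ in turn, at price $1-\varepsilon$, earns $(1-\varepsilon)(1-(1-\gamma)^n)$. Letting $\varepsilon\to0$ and $n\to\infty$ completes (b) and (c). ■

**Proof of Theorem 2:** *The guarantee.* Let $\rho\le1/8$ and $\eta=\rho^{1/3}\le1/2$. In the setting of (5), write $V=\sum_t\hat p_td_t$.

Choose $0\le\alpha_t\le d_t$ with $\sum_t\alpha_t=\eta$, filling the periods in increasing order of $\hat p_t$. Let $\lambda$ be the largest planned price with $\alpha_t>0$, and put $U=\sum_t(\hat p_t-\lambda)^+d_t$. At most $\eta$ units are planned at prices below $\lambda$, so

$$V\ge(1-\eta)(\lambda+U).\tag{9}$$

For $0\le u\le\eta/2$, put $\Delta=u/(1-\eta)\le\eta$. Raise the prices so that the mean demands become $d_t-\Delta\alpha_t/\eta$. Total demand is then

$$W=1+\xi-\Delta\bar Z,\qquad\xi=\sum_td_t(Z^t-1),\qquad\bar Z=\sum_t\frac{\alpha_t}\eta Z^t.$$

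Each of $W$, $\xi$ and $\bar Z$ has variance at most $\rho^2$. Let $\sigma_t\le d_t$ be the expected sales in period $t$. Then

$$\sum_t(d_t-\sigma_t)=E(1-W)^+\le\Delta+\rho.$$

A period with $\hat p_t>\lambda$ keeps its planned demand and loses sales only if $W>1$. For such a period,

$$d_t-\sigma_t\le d_tE[Z^t\mathbf 1_{W>1}]\le d_t\big(P(W>1)+\rho\big).$$

By Chebyshev's inequality,

$$P(W>1)\le P(\xi>u)+P(\bar Z<1-\eta)\le P(\xi>u)+\rho.$$

The revenue is at least $\sum_t\hat p_t\sigma_t$, and $\hat p_t\le\lambda+(\hat p_t-\lambda)^+$. Therefore

$$V-J^1(1)\le\frac{\lambda u+UP(\xi>u)}{1-\eta}+2\rho(\lambda+U).\tag{10}$$

Let $M=\inf_{u\ge0}[\lambda u+UP(\xi>u)]$. If $\lambda U=0$, then $M=0$. Otherwise

$$\rho^2\ge\int_0^{M/\lambda}2u\,P(\xi>u)\,du\ge\int_0^{M/\lambda}2u\,\frac{M-\lambda u}U\,du=\frac{M^3}{3\lambda^2U}.$$

As $\lambda^2U\le4(\lambda+U)^3/27$, we get $M\le(2\rho/3)^{2/3}(\lambda+U)$. Restricting the infimum to $u\le\eta/2$ increases it by at most $UP(\xi>\eta/2)\le2\rho U$. Now (9) and (10) give

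$$V-J^1(1)\le\frac{(2\rho/3)^{2/3}+4\rho}{(1-\rho^{1/3})^2}\,V=\Big(\big(2\rho/3\big)^{2/3}+O(\rho)\Big)V.$$

*The example.* Let $h=(3\rho^2/2)^{1/3}$. Let $R=\max\{1,Q\}$, with $Q$ uniform on $[1/2,1+h]$. Then $ER\ge1$ and

$$\mathrm{Var}\,R\le E(R-1)^2=\frac{2h^3}{3(1+2h)}<\rho^2.$$

Consider $\Psi(y)=E\min\{R/y,1\}+\frac12P(R<y)$. It equals one for $0<y\le1$ and decreases for $y\ge1+h$. For $1<y\le1+h$,

$$\Psi(y)=1-\frac{y-1}{1+2h}+\frac{2y-1}{2(1+2h)}=1+\frac1{2(1+2h)}.$$

To obtain a density, multiply $R$ by an independent uniform variable close enough to one that the CV stays below $\rho$. This averages $\Psi$ over rescalings of $y$, so it cannot increase the supremum. Let $Z$ be the product, normalized to mean one. Lemma 3 with $W_w=wZ$ and $K=1/2$ gives the static gap

$$1-\frac{2h}{3(1+2h)}=1-(2\rho/3)^{2/3}+O(\rho^{4/3}).\qquad■$$

**Proof of Theorem 3:** We use two standard facts. First, marginals of log-concave functions are log-concave (Prékopa, 1973). Second, a non-negative variable $D$ with a log-concave density has an increasing failure rate, and hence $E(D-x)^+\le ED\cdot P(D>x)$ for $x\ge0$ (Barlow and Proschan, 1975). Equivalently,

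$$E\min\{D,x\}\ge ED\cdot P(D\le x).\tag{11}$$

*Sums.* Log-concavity of order $k$ is clearly preserved by positive scaling. It is also preserved by independent sums. If the summands have densities $z^{k-1}g_1(z)$ and $z^{k-1}g_2(z)$, the density $f$ of their sum satisfies

$$\frac{f(w)}{w^{k-1}}=\int_0^w\Big(z-\frac{z^2}w\Big)^{k-1}g_1(z)\,g_2(w-z)\,dz.$$

The function $z-z^2/w$ is positive and jointly concave on $0<z<w$. The integrand is therefore jointly log-concave, and Prékopa's theorem applies.

*Comparison with the Gamma distribution.* We claim that if $N$ is log-concave of order $k$, then

$$E\min\{N,1\}\le\gamma_k\ \Longrightarrow\ P(N<1)\ge\gamma_k.\tag{12}$$

We use the usual crossing argument for a log-concave density ratio (Whitt, 1985). Suppose $P(N<1)<\gamma_k$, and choose $q>1$ with $P(N<q)=\gamma_k$. By (7), the variable $N'=q\Gamma_k/y_k$ satisfies

$$P(N'<q)=E\min\{N'/q,1\}=\gamma_k.$$

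The ratio of the density of $N$ to that of $N'$ is log-concave, so the set where it is at least one is an interval. Hence $\delta(x)=P(N<x)-P(N'<x)$ strictly decreases, then is non-decreasing, then strictly decreases. The first or last piece may be absent.

Since $\delta(0)=\delta(\infty)=0$, the function $\delta$ is non-positive on the first piece and positive on the last. As $\delta(q)=0$, it follows that $\delta\le0$ on $[0,q]$. Consequently

$$E\min\{N,1\}>E\min\{N/q,1\}\ge E\min\{N'/q,1\}=\gamma_k,$$

which proves (12).

*The guarantee.* Suppose (6) fails for $\gamma=\gamma_k$, and write $D=D^t(\hat p_t)$. Then

$$E\min\{W+D,1\}=E\min\{W,1\}+E\min\{D,(1-W)^+\}<\gamma_k.$$

The sum $W+D$ is log-concave of order $k$, so $P(W+D<1)\ge\gamma_k$ by (12). Conditioning on $W$ in (11) gives

$$E\min\{D,(1-W)^+\}\ge d_tP(W+D<1)\ge\gamma_kd_t,$$

a contradiction. Lemma 2 now gives the guarantee.

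*The example.* Take $W_w=w\Gamma_k$ and $Z$ distributed as $\Gamma_k$. Let $f_k$ be the density of $\Gamma_k$. Then

$$\frac d{dy}G(1/y)=f_k(y)\big(K-B(y)\big),$$

where

$$B(y)=\frac{\int_0^yzf_k(z)\,dz}{y^2f_k(y)}=\int_0^1v^ke^{ky(1-v)}\,dv.$$

The function $B$ is increasing. With $K=B(y_k)$, the maximum of $G$ is therefore $G(1/y_k)=(1+K)\gamma_k$. Lemma 3 gives the static gap.

*The constants.* For $k=1$, equation (7) reads $1-e^{-y}=(1-e^{-y})/y$. Hence $y_1=1$ and $\gamma_1=1-1/e$.

For large $k$, fix $a>0$ and put $y=1+a\sqrt{\ln k/k}$. The standard moderate deviation estimate for the Gamma distribution gives $P(\Gamma_k\ge y)=k^{-a^2/2+o(1)}$. Also $y-1\le E(y-\Gamma_k)^+\le y-1+k^{-1/2}$, so

$$1-E\min\{\Gamma_k/y,1\}\sim a\sqrt{\ln k/k}.$$

The tail probability is eventually the larger of these two quantities if $a<1$, and the smaller if $a>1$. They are equal at $y_k$, which gives $1-\gamma_k\sim\sqrt{\ln k/k}$. ■
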